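\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\RGV}{R_{\mathrm{GV}}}

\begin{document}

\begin{frontmatter}

\title{A gap between linear and nonlinear codes for the Mannheim distance and other graph distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare linear and nonlinear codes when the distance between two symbols is the path distance in a connected Cayley graph of the additive group of a finite field. Over a prime field, we prove that every such distance other than the Hamming distance and the (rescaled) Lee distance has an interval of relative distances on which linear codes have bounded size and nonlinear codes can be exponentially large. For the same distances, linear codes exceed the Gilbert--Varshamov rate at all sufficiently low rates. Both results extend to all fields of odd order, where the exceptions are the direct sums of Hamming and Lee distances. In particular, they apply to the Mannheim distance modulo every Gaussian prime $a+bi$ with $0<a<b$ and $p=a^2+b^2\geqslant 13$. For this distance we show that the Plotkin threshold of arbitrary codes lies between $(a+2b-2)/4$ and $(a+2b)/4$. For large $p$, we show that linear codes exceed the Gilbert--Varshamov rate on all but a fraction $O(1/\log p)$ of the interval of relative distances where that rate is positive.
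\end{abstract}

\end{frontmatter}

\section{Introduction}

The distance used to design a code should reflect the errors of the channel. The Hamming distance treats all error values alike, and the Lee distance counts steps $\pm1$. For two-dimensional signal constellations, Huber~\cite{Huber} introduced the Mannheim distance on the residue fields of the Gaussian integers, which counts steps $\pm1,\pm i$. Each of these is a \emph{graph distance}: one fixes a symmetric set of elementary errors in a finite field, and counts how many of them are needed to pass from one word to another. Further examples are the hexagonal distance over Eisenstein integers~\cite{HuberE} and the restricted distances studied in connection with code-based cryptography~\cite{Zum}.

Work on the Mannheim distance has concentrated on linear codes. Mart\'inez, Beivide and Gabidulin~\cite{MBG} described the distance by a circulant graph and found its weight distribution. Zumbr\"agel~\cite{Zum} constructed linear codes correcting two and three errors. Recently, Shi, Wang, An and Kim~\cite{SWAK} set out to find the Mannheim analogues of the classical bounds. By averaging over the scalar multiples of a codeword, they proved that the ratio of the minimum Mannheim distance to the minimum Hamming distance of a linear code is at most the average weight of a nonzero symbol, and they gave codes attaining equality. Since this argument needs linearity, it leaves open how large the Mannheim distance of an arbitrary code can be, and whether anything is lost by using linear codes.

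For the Hamming and Lee distances, averaging gives the same threshold with or without linearity. By the bounds of Plotkin~\cite{Plotkin} and of Wyner and Graham~\cite{WG}, codes of positive rate cease to exist when the relative distance passes the average weight $\mu$ of a symbol. Below $\mu$, the Gilbert--Varshamov bound provides linear codes of positive rate. In this paper we show that this agreement characterizes the two classical distances.

We prove three results. First, let a graph distance on a field of odd order be given, and suppose that it is not a direct sum of Hamming and Lee distances. Then the threshold $\theta$ for arbitrary codes is strictly larger than the threshold $\mu$ for linear codes (Theorem~\ref{thm-gap}). Between them, linear codes have bounded size while nonlinear codes have positive rate. This covers the Mannheim distance modulo every Gaussian prime $a+bi$ with $0<a<b$ and $p=a^2+b^2\geqslant13$. Second, for these Gaussian primes we have
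\[
\frac b2+\frac a4-\frac12\leqslant\theta\leqslant\frac b2+\frac a4,
\qquad\text{whereas}\qquad \mu<\frac b2+\frac{a-1}{6}
\]
(Theorem~\ref{thm-plotkin} and Lemma~\ref{lem-mean}). The lower bound is realized by an explicit construction with four symbols. Third, for every distance covered by the first result, linear codes exceed the Gilbert--Varshamov rate at all relative distances sufficiently close to $\mu$ from below (Theorem~\ref{thm-gv}). For the Mannheim distance with $p$ large, this holds on the whole interval $[9\mu/\ln p,\mu)$ (Theorem~\ref{thm-gv-range}).

Several ingredients are known. The description of $\theta$ as the maximum of a quadratic form is the one used for the zero-rate exponent by Shannon, Gallager and Berlekamp~\cite{SGB}, and it implies at once that $\theta=\mu$ exactly for distances of negative type. Our task is to decide when this happens. We use the idea of Terwilliger and Deza~\cite{TD} of attaching a root lattice to a graph of negative type. The closest classification known to us is that of Koolen and Shpectorov~\cite{KS}, which assumes that the graph is distance-regular. Gaps between linear and nonlinear codes are known for the zero-error capacities of particular graphs~\cite{CFGLS,GR}. The use of blocks of symbols to improve a random coding bound when a kernel is not positive definite goes back to the study of expurgated exponents~\cite{Jelinek}, and related effects occur for superballs~\cite{EOR} and for a semimetric on odd cycles~\cite{DP}. We show that for graph distances a single linear parity check on each block always suffices. No algebraic geometry is needed, in contrast with the improvement for the Hamming distance in~\cite{TVZ}.

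Section 2 fixes notation and recalls the standard averaging arguments. In Section 3 we classify the graph distances of negative type and deduce the gap. Section 4 contains the Plotkin bound for the Mannheim distance and codes that nearly meet it. Section 5 treats the Gilbert--Varshamov bound, and Section 6 lists what remains open.

\section{Preliminaries}

\subsection{Graph weights}

Let $p$ be an odd prime and let $V$ be a nonzero finite vector space over $\F_p$. An \emph{error set} is a subset $\E=-\E$ of $V\setminus\{0\}$ that spans $V$. Its \emph{graph weight} $w(x)$ is the least number of elements of $\E$, with repetitions allowed, whose sum is $x$. The choice $\E=V\setminus\{0\}$ gives the \emph{Hamming weight}. If $\dim V=1$ and $\E=\{\pm s\}$, we call $w$ a \emph{Lee weight}.

We call $w$ \emph{classical} if $V=V_1\oplus\dots\oplus V_r$ and $\E=\E_1\cup\dots\cup\E_r$, where each $\E_j\subseteq V_j$ defines the Hamming weight or a Lee weight on $V_j$. Thus a graph weight on $\F_p$ is classical if and only if $|\E|\in\{2,p-1\}$.

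We say that $w$ is of \emph{negative type} if $\sum_{x,y}f(x)f(y)w(x-y)\leqslant0$ for every real function $f$ on $V$ with sum zero. Equivalently, $\widehat w(\chi)=\sum_xw(x)\chi(x)\leqslant0$ for every nontrivial character $\chi$ of $V$.

\subsection{Gaussian integers}

Let $\pi=a+bi$, where $0<a<b$ and $p=a^2+b^2$ is prime. Then $\mathcal G_\pi=\Z[i]/(\pi)\cong\F_p$. Put
\[
\|x+yi\|_1=|x|+|y|\quad(x,y\in\mathbb R),\qquad m=\frac{a+b-1}{2}\in\Z.
\]
The \emph{Mannheim weight} $\wt_\pi$ of a residue class is the least value of $\|\cdot\|_1$ on that class. It is the graph weight of $\{\pm1,\pm i\}$. By~\cite[Theorem 6]{MBG}, the number of elements of weight $j\geqslant1$ is
\begin{equation}\label{eq-distribution}
4j\ \text{ if } j\leqslant m,\qquad 4(b-j)\ \text{ if } m<j<b,\qquad 0\ \text{ if } j\geqslant b.
\end{equation}

\begin{lem}\label{lem-short}
Let $\kappa,\xi\in\Z[i]$ with $\kappa\neq0$. Then $\|\kappa\pi\|_1=a+b$ if $\kappa$ is a unit, and $\|\kappa\pi\|_1\geqslant2b$ otherwise. If $\|\xi\|_1\leqslant m$, then $\wt_\pi(\xi)=\|\xi\|_1$.
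\end{lem}
\begin{proof}
Multiplication by a unit preserves $\|\cdot\|_1$, and $\|(1+i)\pi\|_1=2b$. This settles $|\kappa|^2\leqslant2$. Otherwise $|\kappa|\geqslant2$, and $\|\kappa\pi\|_1\geqslant|\kappa\pi|>2b$. Finally, if $\|\xi\|_1\leqslant m$, then $\|\xi+\kappa\pi\|_1\geqslant a+b-m>m$.
\end{proof}

\subsection{Codes and averaging}

Let $w$ be a graph weight on $V=\F_q$. The distance between $\vec x,\vec y\in\F_q^n$ is $\sum_jw(x_j-y_j)$. A \emph{code} is any nonempty subset of $\F_q^n$, and a \emph{linear code} is an $\F_q$-subspace. Let $A(n,d)$ and $B(n,d)$ be the largest sizes of a code and of a linear code in which distinct words have distance at least $d$. For $\delta>0$, put
\[
R(\delta)=\liminf_{n\to\infty}\frac{\log_qA(n,\delta n)}n,\qquad
\Rlin(\delta)=\liminf_{n\to\infty}\frac{\log_qB(n,\delta n)}n .
\]
We also define
\[
\mu=\frac1q\sum_xw(x),\qquad \theta=\max_P\sum_{x,y}P(x)P(y)w(x-y),
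\]
where $P$ runs over the probability distributions on $\F_q$. The next lemma is standard.

\begin{lem}\label{lem-standard}
The following statements hold.
\begin{enumerate}
\item[$(1)$] A code of length $n$, size $M\geqslant2$ and minimum distance $d$ satisfies $(M-1)d\leqslant M\theta n$. If it is linear, then $(M-1)d\leqslant M\mu n$.
\item[$(2)$] If $0<\delta<\theta$, then $R(\delta)>0$.
\item[$(3)$] We have $\theta\geqslant\mu$, with equality if and only if $w$ is of negative type.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The sum of the distances over all ordered pairs of codewords is at least $M(M-1)d$. Each coordinate contributes at most $M^2\theta$. In a linear code each coordinate is zero or uniformly distributed, so it contributes at most $M^2\mu$.

(2) Draw words with independent entries from a maximizing distribution. By Hoeffding's inequality, two words have distance less than $\delta n$ with probability at most $e^{-cn}$, where $c>0$ is independent of $n$. Among $M=\lfloor e^{cn}\rfloor$ words, the expected number of such pairs is at most $M/2$. For some choice, deleting one word from each such pair therefore leaves at least $M/2$ words.

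(3) Write $P=1/q+f$, where $f$ has sum zero. The expression defining $\theta$ becomes $\mu+\sum_{x,y}f(x)f(y)w(x-y)$. Every sufficiently small $f$ with sum zero is admissible, which gives the claim.
\end{proof}

\section{Graph Weights of Negative Type}

In this section we determine when $\theta=\mu$. Until Theorem~\ref{thm-classification}, let $w$ be a graph weight of negative type on $V$, with error set $\E$.

We use the following facts from~\cite[Chapter 4]{CS}. A \emph{root lattice} is a positive definite integral lattice generated by its \emph{roots}, the vectors of squared length $2$. It is uniquely an orthogonal sum of irreducible components, and every root lies in one component. The irreducible root lattices are $\mathsf A_N$, $\mathsf D_N$ $(N\geqslant4)$, $\mathsf E_6$, $\mathsf E_7$ and $\mathsf E_8$. The lattice $\mathsf A_N$ consists of the vectors in $\Z^{N+1}$ with sum zero, its roots are $\vec e_\alpha-\vec e_\beta$ with $\alpha\neq\beta$, and its automorphisms are the coordinate permutations and their negatives. For $N\geqslant5$, the automorphisms of $\mathsf D_N\subset\Z^N$ are the signed permutations. The automorphism groups of $\mathsf D_4$ and $\mathsf E_6$ have orders $2^7\cdot3^2$ and $2^8\cdot3^4\cdot5$.

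\subsection{The root lattice of a weight}

On the real functions on $V$ with sum zero, the form
\[
\langle f,g\rangle=-\sum_{x,y}f(x)g(y)w(x-y)
\]
is positive semidefinite. Let $U$ be the Euclidean space obtained by factoring out its radical, and let $L$ be the image of the integer-valued functions. Since $w$ takes integer values, the radical is defined over $\mathbb Q$, and $L$ is an integral lattice spanning $U$. Translation by $x\in V$ induces an automorphism $T_x$ of $L$. As $\sum_xT_x=0$ on $U$, no nonzero vector is fixed by all $T_x$.

Let $\vec v(x)\in L$ be the image of $1_{\{x\}}-1_{\{0\}}$. Then
\begin{equation}\label{eq-cocycle}
|\vec v(x)-\vec v(y)|^2=2w(x-y),\qquad \vec v(x+y)=\vec v(x)+T_x\vec v(y).
\end{equation}
In particular, $\vec v$ is injective. The action of $V$ is faithful, because $T_x=1$ implies $p\,\vec v(x)=\vec v(px)=\vec 0$. Finally, the roots $T_x\vec v(s)$ with $x\in V$ and $s\in\E$ generate $L$, so $L$ is a root lattice.

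\begin{lem}\label{lem-components}
Let $L_1,\dots,L_r$ be the irreducible components of $L$. Let $\E_j=\{s\in\E:\vec v(s)\in L_j\}$, and let $V_j$ be the span of $\E_j$. Then each $\E_j$ is nonempty and symmetric, and $V=V_1\oplus\dots\oplus V_r$.
\end{lem}
\begin{proof}
The maps $T_x$ permute the components. We first show that they fix each of them. Let $s\in\E_j$. If $T_sL_j\neq L_j$, then the components $T_{ks}L_j$ with $0\leqslant k<p$ are distinct. Hence $\vec 0=\vec v(ps)=\sum_kT_{ks}\vec v(s)$ is a sum of pairwise orthogonal roots, which is impossible.

Now let $t\in\E\setminus\{\pm s\}$, and suppose that $T_tL_j\neq L_j$. Computing $\vec v(s+t)$ in two ways gives
\[
T_t\vec v(s)-\vec v(s)=T_s\vec v(t)-\vec v(t).
\]
Both sides are sums of two roots, and those on the left lie in different components. Thus one of the roots on the right equals $-\vec v(s)$. This means that $\vec v(t)=\vec v(s)$ or $\vec v(s+t)=\vec 0$, contrary to $t\neq\pm s$.

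Since $\E$ spans $V$, every $L_j$ with $\E_j\neq\emptyset$ is invariant. These components contain all the generators $T_x\vec v(s)$, so there are no others. The identity $\vec v(-s)=-T_{-s}\vec v(s)$ shows that $\E_j=-\E_j$. By~\eqref{eq-cocycle}, we have $\vec v(V_j)\subseteq L_j$, and for $x_j\in V_j$ the sum
\[
\vec v(x_1+\dots+x_r)=\sum_jT_{x_1+\dots+x_{j-1}}\vec v(x_j)
\]
is orthogonal. Therefore $w(x_1+\dots+x_r)=\sum_jw(x_j)$, and the sum of the $V_j$ is direct.
\end{proof}

\subsection{Irreducible lattices}

\begin{lem}\label{lem-A}
If $L\cong\mathsf A_N$, then $w$ is the Hamming weight or a Lee weight.
\end{lem}
\begin{proof}
Since $|V|$ is odd, $V$ acts by permuting the $N+1$ coordinates. There is no nonzero fixed vector, so the action is transitive. A faithful transitive action of an abelian group is regular. We may thus index the coordinates by $V$, with $T_x\vec e_\alpha=\vec e_{\alpha+x}$, and regard vectors as functions on $V$ with the usual inner product. Put $\vec f=-|V|^{-1}\sum_y\vec v(y)$. Averaging~\eqref{eq-cocycle} over $y$ gives
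\[
\vec v(x)=T_x\vec f-\vec f .
\]

Fix $s\in\E$, and call the cosets of $\F_ps$ \emph{lines}. The root $T_s\vec f-\vec f$ has sum zero on each line, so its two nonzero entries lie on one line $\Lambda$. Hence $\vec f$ is constant on each of the other lines. On $\Lambda$, it is a constant plus the indicator function of a progression with difference $s$ and length $k$, where $0<k<p$.

Suppose that $\dim V=1$. Then
\[
w(js)=\tfrac12|T_{js}\vec f-\vec f|^2=\min\{j,p-j,k,p-k\}\qquad(0\leqslant j<p).
\]
If $k\in\{1,p-1\}$, this is the Hamming weight. Otherwise only $\pm s$ have weight $1$, so $\E=\{\pm s\}$.

Suppose that $\dim V\geqslant2$. For every $t\in\E\setminus\F_ps$, the root $T_t\vec f-\vec f$ is nonconstant on both $\Lambda$ and $\Lambda+t$. It therefore has exactly one nonzero entry on each of these lines, and none elsewhere. Applying this to one such $t$, we see that on $\Lambda$ the function $\vec f$ differs from a constant at a single point $\gamma$, and there by $\pm1$. Thus $\vec f=\vec g\pm\vec e_\gamma$, where $\vec g$ is constant on every line. For every $t\in\E\setminus\F_ps$ we now have
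\[
\vec v(t)=(T_t\vec g-\vec g)\pm(\vec e_{\gamma+t}-\vec e_\gamma).
\]
If $T_t\vec g-\vec g$ were nonzero on a line, then $\vec v(t)$ would have at least $p-1\geqslant2$ nonzero entries on that line, a contradiction. So $\vec g$ is invariant under all of $\E$, and is constant. Then $\vec v(x)$ is a root for every $x\neq0$, and $w$ is the Hamming weight.
\end{proof}

\begin{lem}\label{lem-DE}
If $L$ is irreducible, then $w$ is the Hamming weight or a Lee weight.
\end{lem}
\begin{proof}
Suppose that $L\cong\mathsf D_N$ with $N\geqslant5$. An element of odd order cannot send a nonzero vector to its negative. Hence the orbit of $\vec e_1$ consists of pairwise orthogonal vectors, and its sum is a nonzero fixed vector, which is impossible. By Lemma~\ref{lem-A}, we may now assume that $L$ is one of $\mathsf D_4,\mathsf E_6,\mathsf E_7,\mathsf E_8$. In particular, $\dim U\leqslant8$.

For $\chi\neq1$, put $c_\chi=-\widehat w(\chi)/|V|\geqslant0$. The characters diagonalize our form, so $\dim U$ is the number of $\chi$ with $c_\chi>0$. Since $w$ takes integer values, this set of characters is closed under Galois conjugation. It therefore consists of all nontrivial characters that factor through one of $k$ pairwise nonproportional nonzero linear forms $\lambda_1,\dots,\lambda_k:V\to\F_p$. Accordingly, $U$ is an orthogonal sum of invariant subspaces $U_1,\dots,U_k$ of dimension $p-1$. Fourier inversion gives
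\[
w(x)=\sum_{\chi\neq1}c_\chi\bigl(1-\operatorname{Re}\chi(x)\bigr)=\sum_{j=1}^kw_j(\lambda_j(x)),
\]
where $w_j(0)=0$ and $w_j(y)=w_j(-y)>0$ for $y\neq0$. The projection of $\vec v(x)$ to $U_j$ has squared length $2w_j(\lambda_j(x))$. The map $(\lambda_1,\dots,\lambda_k)$ is injective, and we regard $V$ as a subspace of $\F_p^k$.

If $k=1$, then $(p,L)$ is $(5,\mathsf D_4)$ or $(7,\mathsf E_6)$. In both cases $L$ has no automorphism of order $p$, a contradiction. So $k\geqslant2$, and $\dim V\geqslant2$.

No $w_j$ takes only integer values. Indeed, otherwise $w(s)=1$ would force $\vec v(s)\in U_j\cup U_j^\perp$ for all $s\in\E$, and $L$ would be reducible. It follows that $V$ contains no vector with a single nonzero coordinate. Hence $2\leqslant\dim V<k$, and $k(p-1)\leqslant8$ gives $p=3$ and $k\in\{3,4\}$. Put $h_j=w_j(\pm1)$. There are two cases.
\begin{enumerate}
\item[(i)] Let $\dim V=k-1$. Then $V$ is defined by one equation with all coefficients nonzero. It contains vectors with supports $\{1,2\}$ and $\{1,2,3\}$. The difference of their weights is $h_3$, so $h_3$ is an integer, a contradiction.
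\item[(ii)] Let $\dim V=2$ and $k=4$. The four one-dimensional subspaces of $V$ are the kernels of the $\lambda_j$, and their nonzero elements have weights $h-h_j$, where $h=h_1+\dots+h_4$. Since $\E$ spans $V$, at least two of these four weights equal $1$, and none exceeds $2$. Their sum is $3h$, so $h\leqslant2$. Thus all four weights are less than $2$, and $w$ is the Hamming weight.\qedhere
\end{enumerate}
\end{proof}

\subsection{The gap between linear and nonlinear codes}

\begin{thm}\label{thm-classification}
Let $V$ be a nonzero finite vector space over $\F_p$, where $p$ is odd. A graph weight on $V$ is of negative type if and only if it is classical.
\end{thm}
\begin{proof}
Let $w$ be of negative type. We use induction on $\dim V$. If $L$ is irreducible, Lemma~\ref{lem-DE} applies. Otherwise Lemma~\ref{lem-components} gives a direct sum of proper subspaces $V_j$. The restriction of $w$ to $V_j$ is the graph weight of $\E_j$ and is of negative type, so it is classical. Hence $w$ is classical.

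Conversely, the Hamming and Lee weights satisfy $2w(x-y)=|1_{J+x}-1_{J+y}|^2$ in the usual Euclidean norm. Here $J=\{0\}$ in the first case, and $J=\{s,2s,\dots,\frac{p-1}2s\}$ in the second. Squared Euclidean distances are of negative type, and so are their sums.
\end{proof}

Combining this with Lemma~\ref{lem-standard}, we obtain the main result.

\begin{thm}\label{thm-gap}
Let $q$ be odd and let $w$ be a graph weight on $\F_q$. If $w$ is classical, then $\theta=\mu$. If $w$ is not classical, then $\theta>\mu$, and for every $\delta\in(\mu,\theta)$ we have
\[
B(n,\delta n)\leqslant\frac{\delta}{\delta-\mu}\quad\text{for all }n,\qquad\text{whereas}\qquad R(\delta)>0.
\]
\end{thm}

\begin{coro}\label{coro-gaussian}
For the Mannheim weight modulo a Gaussian prime, we have $\theta>\mu$ if and only if the norm of that prime is a rational prime $p\geqslant13$.
\end{coro}
\begin{proof}
For the norms $2$ and $5$ we get the Hamming weight, for which $\theta=\mu$. Modulo a rational prime congruent to $3$ modulo $4$, we get the sum of the Lee weights of the real and imaginary parts. In the remaining cases the field is $\F_p$ with $p\geqslant13$, and $|\E|=4\notin\{2,p-1\}$.
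\end{proof}

\begin{ex}
Let $\E$ be a subgroup with $\{\pm1\}\subsetneq\E\subsetneq\F_p^*$. The restricted weight of~\cite{Zum} defined by $\E$ satisfies $\theta>\mu$. For $|\E|=6$ and $p\geqslant13$, this is the hexagonal weight of~\cite{HuberE}.
\end{ex}

\begin{rem}
The assumption that $q$ is odd cannot be dropped. On $\F_8$, let $\E$ consist of all nonzero elements except one element $t$. Then $\widehat w(\chi)=\chi(t)-1\leqslant0$ for $\chi\neq1$, although $w$ is not a direct sum of Hamming weights.
\end{rem}

\section{Plotkin Bound for Codes over Gaussian Integers when $p\equiv1\pmod4$}

In this section $w=\wt_\pi$, where $\pi=a+bi$, $0<a<b$ and $p=a^2+b^2$ is prime. We measure the gap, beginning with the linear threshold.

\begin{lem}\label{lem-mean}
We have $p\mu=b(p-1)/2+(a^3-a)/3$, and
\[
\mu<\frac{p\mu}{p-1}\leqslant\frac b2+\frac{a-1}6 .
\]
\end{lem}
\begin{proof}
By~\eqref{eq-distribution}, with $c=b-a$,
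\begin{align*}
p\mu&=4\sum_{j=1}^mj^2+4\sum_{j=1}^{(c-1)/2}j(b-j)\\
&=\frac{(a+b)^3-(a+b)}6+\frac{b(c^2-1)}2-\frac{c^3-c}6,
\end{align*}
which simplifies to the stated value. The inequality follows from $p-1\geqslant2a(a+1)$.
\end{proof}

The number $p\mu/(p-1)$ is the constant $4S(a,b)/(p-1)$ in the bound of~\cite{SWAK}.

\subsection{The bound}

The idea is to replace the Mannheim weight by a larger function of negative type, obtained by interpolating between the four points of $\frac12\pi\Z[i]$ that surround a given point.

\begin{thm}\label{thm-plotkin}
Let $\pi=a+bi$, where $0<a<b$ and $a^2+b^2$ is prime. Then
\[
\frac{a+2b-2}4\leqslant\theta\leqslant\frac{a+2b}4 .
\]
In particular, every code $\mathcal C\subseteq\mathcal G_\pi^n$ of size $M\geqslant2$ has minimum Mannheim distance
\begin{equation}\label{eq-plotkin}
d_\pi(\mathcal C)\leqslant\frac{a+2b}4\cdot\frac{nM}{M-1}.
\end{equation}
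\end{thm}
\begin{proof}
For $\xi\in\Z[i]$, write $\xi/\pi=s+ti$. Modulo $1$, the numbers $s$ and $t$ depend only on the class of $\xi$, and they are additive in $\xi$. Put $u=2\operatorname{dist}(s,\Z)$ and $v=2\operatorname{dist}(t,\Z)$, so that $u,v\in[0,1]$. For suitable $\alpha=\pm\pi/2$ and $\beta=\pm i\pi/2$, the class of $\xi$ contains
\[
u\alpha+v\beta=u(1-v)\alpha+(1-u)v\beta+uv(\alpha+\beta).
\]
We have $\|\alpha\|_1=\|\beta\|_1=(a+b)/2$ and $\|\alpha+\beta\|_1=b$. With $\sigma(s)=1-4\operatorname{dist}(s,\Z)$, the triangle inequality gives
\begin{equation}\label{eq-majorant}
\begin{split}
\wt_\pi(\xi)&\leqslant\frac{a+b}2(u+v)-auv\\
&=\frac{a+2b}4-\frac b4\sigma(s)-\frac b4\sigma(t)-\frac a4\sigma(s)\sigma(t).
\end{split}
\end{equation}
Let $\epsilon$ be the function of period $1$ that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Then
\[
\sigma(s-s')=\int_0^1\epsilon(r+s)\epsilon(r+s')\,dr .
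\]
Let $X,X'$ be independent with the same distribution on $\mathcal G_\pi$, and let $(s,t)$ and $(s',t')$ be their coordinates. It follows that
\begin{align*}
\mathbb E\,\sigma(s-s')&=\int_0^1\bigl(\mathbb E\,\epsilon(r+s)\bigr)^2dr\geqslant0,\\
\mathbb E\,\sigma(s-s')\sigma(t-t')&=\int_0^1\!\!\int_0^1\bigl(\mathbb E\,\epsilon(r+s)\epsilon(r'+t)\bigr)^2dr\,dr'\geqslant0,
\end{align*}
and likewise $\mathbb E\,\sigma(t-t')\geqslant0$. By~\eqref{eq-majorant}, we get $\mathbb E\,\wt_\pi(X-X')\leqslant(a+2b)/4$. This proves the upper bound, and~\eqref{eq-plotkin} follows from Lemma~\ref{lem-standard}.

For the lower bound, let $h$ be the inverse of $2$ in $\mathcal G_\pi$. If $\xi$ represents $h$, then $2\xi-1$ is a nonzero multiple of $\pi$. If $\xi$ represents $(1\pm i)h$, then $2\xi-(1\pm i)=\kappa\pi$ is nonzero and $|\kappa\pi|^2$ is even, so $\kappa$ is not a unit. Lemma~\ref{lem-short} gives $2\|\xi\|_1+1\geqslant a+b$ in the first case and $2\|\xi\|_1+2\geqslant2b$ in the second. Hence
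\begin{equation}\label{eq-half}
\wt_\pi(h)=\wt_\pi(ih)\geqslant m,\qquad \wt_\pi((1\pm i)h)\geqslant b-1 .
\end{equation}
The uniform distribution on $Q=\{0,h,ih,(1+i)h\}$ now gives $\theta\geqslant(2m+b-1)/4=(a+2b-2)/4$.
\end{proof}

\begin{coro}\label{coro-zero}
If $a\geqslant5$, then the interval
\[
\frac b2+\frac{a-1}6<\delta<\frac b2+\frac{a-2}4
\]
is nonempty. For every such $\delta$, we have $R(\delta)>0$, but no nonzero linear code of any length $n$ has minimum Mannheim distance at least $\delta n$.
\end{coro}
\begin{proof}
A nonzero linear code has at least $p$ words, so its minimum distance is at most $np\mu/(p-1)$ by Lemma~\ref{lem-standard}(1). Now apply Lemma~\ref{lem-mean}, Theorem~\ref{thm-plotkin} and Lemma~\ref{lem-standard}(2).
\end{proof}

\begin{rem}
By Hecke's equidistribution theorem for the arguments of Gaussian primes, we can let $p\to\infty$ with $a/b\to3/5$. Then $\theta/\mu\to221/188>1.17$. The relative gap therefore need not vanish for large alphabets.
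\end{rem}

\subsection{Codes close to the bound}

\begin{prop}\label{prop-construction}
If there is a binary linear $[n,k,d]$ code with $k\geqslant2$, then there is a code $\mathcal C\subseteq Q^n$ with $2^k$ words and $d_\pi(\mathcal C)\geqslant(a+2b-2)d/2$.
\end{prop}
\begin{proof}
Let $\vec c:\F_{2^k}\to\F_2^n$ be an $\F_2$-linear encoder, and choose $\omega\in\F_{2^k}\setminus\F_2$. Reading the bits $0,1$ as elements of $\mathcal G_\pi$, send $x\in\F_{2^k}$ to $h\vec c(x)+ih\vec c(\omega x)$. Consider two messages with difference $y\neq0$. By~\eqref{eq-half}, a coordinate contributes at least $m=(b-1)/2+a/2$ to the distance if exactly one of $\vec c(y),\vec c(\omega y)$ is nonzero there, and at least $b-1$ if both are. So the distance is at least
\[
\frac{b-1}2\bigl(\wt_H(\vec c(y))+\wt_H(\vec c(\omega y))\bigr)+\frac a2\,\wt_H\bigl(\vec c((1+\omega)y)\bigr).
\]
Each of these three Hamming weights is at least $d$.
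\end{proof}

\begin{ex}
The binary simplex code of length $n=M-1$, where $M=2^k\geqslant4$, yields $M$ words at Mannheim distance at least $(a+2b-2)M/4$. The bound~\eqref{eq-plotkin} for these parameters is $(a+2b)M/4$.
\end{ex}

\begin{ex}
Let $\pi=5+6i$, so that $p=61$ and $\mu=220/61$. By~\eqref{eq-half}, the four elements of $Q$ have pairwise distance at least $5$. Writing the quaternary $[21,3,16]$ simplex code with these symbols gives $64$ words of length $21$ with $d_\pi\geqslant80$. Every linear $[21,1]$ code has only $61$ words and satisfies $d_\pi\leqslant21\cdot220/60=77$. The interval in Corollary~\ref{coro-zero} is $11/3<\delta<15/4$.
\end{ex}

\section{Gilbert--Varshamov Bound}

Let $w$ be a graph weight on $\F_q$ and let $\psi$ be a nontrivial additive character. For $0<z<1$ and $u\in\F_q$, put
\[
W(z)=\sum_xz^{w(x)},\qquad \delta(z)=\frac{zW'(z)}{W(z)},\qquad K_z(u)=\sum_xz^{w(x)}\psi(ux)\in\mathbb R .
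\]
The map $z\mapsto\delta(z)$ is an increasing bijection from $(0,1)$ to $(0,\mu)$. For $\delta=\delta(z)$, a ball of radius $\delta n$ has $(z^{-\delta}W(z))^{n+o(n)}$ elements. The Gilbert--Varshamov rate is therefore
\[
\RGV(\delta)=1-\log_qW(z)+\delta\log_qz .
\]
It is positive on $(0,\mu)$ and tends to $0$ at $\mu$. A nonlinear code can use a nonuniform distribution of symbols, as in Section 4, but a linear code cannot. We show that it can still gain from a dependence between coordinates.

\subsection{General graph weights}

\begin{lem}\label{lem-sign}
Suppose that $g:\F_q^*\to\mathbb R$ takes both positive and negative values. Then there are $\ell\geqslant2$ and $u_1,\dots,u_\ell\in\F_q^*$ such that
\[
\Phi(u_1,\dots,u_\ell):=\sum_{\lambda\in\F_q^*}\prod_{j=1}^\ell g(\lambda u_j)<0 .
\]
\end{lem}
\begin{proof}
Put $g_\lambda(u)=g(\lambda u)$. We use the usual inner product of functions on $\F_q^*$, and scale $g$ so that $\langle g,g\rangle=1$. For every real function $f$,
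\[
\sum_{u_1,\dots,u_\ell}\Phi(u_1,\dots,u_\ell)\prod_jf(u_j)=\sum_\lambda\langle g_\lambda,f\rangle^\ell .
\]
Let $\ell$ be even and suppose that $\Phi\geqslant0$. Comparing $f=g$ with the pointwise absolute value $f=|g|$ gives
\[
1\leqslant\sum_\lambda\langle g_\lambda,g\rangle^\ell\leqslant\sum_\lambda\langle g_\lambda,|g|\rangle^\ell .
\]
Each $g_\lambda$ is a unit vector taking both signs, so it is not proportional to $|g|$. By the Cauchy--Schwarz inequality, every inner product on the right has absolute value less than $1$. This is a contradiction for large $\ell$.
\end{proof}

\begin{prop}\label{prop-gv}
Let $0<z<1$ and $\delta=\delta(z)$. If $K_z$ takes a negative value, then $\Rlin(\delta)>\RGV(\delta)$.
\end{prop}
\begin{proof}
Since $K_z(0)=W(z)>0$ and $\sum_{u\neq0}K_z(u)=q-W(z)>0$, the function $K_z$ takes both signs on $\F_q^*$. Choose $u_1,\dots,u_\ell$ by Lemma~\ref{lem-sign}, and let
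\[
\mathcal D=\{\vec x\in\F_q^\ell:u_1x_1+\dots+u_\ell x_\ell=0\}.
\]
By the orthogonality of characters, there is $\rho\in(0,1)$ such that
\[
\sum_{\vec x\in\mathcal D}z^{w(x_1)+\dots+w(x_\ell)}=\frac1q\sum_{\lambda\in\F_q}\prod_jK_z(\lambda u_j)=\frac{\rho\,W(z)^\ell}q .
\]
Put $N=\lfloor n/\ell\rfloor$, and embed $\mathcal D^N$ in $\F_q^n$ by appending zeros. The set $\mathcal B$ of words of $\mathcal D^N$ with weight less than $\delta n$ satisfies
\[
|\mathcal B|\leqslant z^{-\delta n}\bigl(\rho\,W(z)^\ell/q\bigr)^N .
\]
Let $\mathcal C$ be a maximal subspace of $\mathcal D^N$ with $\mathcal C\cap\mathcal B=\{\vec 0\}$. By maximality, every word of $\mathcal D^N$ lies in $\mathcal C+\lambda\mathcal B$ for some $\lambda\neq0$. Thus $q^{(\ell-1)N}\leqslant q|\mathcal C||\mathcal B|$, and
\[
|\mathcal C|\geqslant q^{-1}z^{\delta n}\bigl(q/W(z)\bigr)^{\ell N}\rho^{-N}.
\]
Letting $n\to\infty$, we obtain $\Rlin(\delta)\geqslant\RGV(\delta)+\ell^{-1}\log_q(1/\rho)$.
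\end{proof}

\begin{thm}\label{thm-gv}
Let $q$ be odd and let $w$ be a graph weight on $\F_q$ that is not classical. Then there is $\delta_0\in(0,\mu)$ such that $\Rlin(\delta)>\RGV(\delta)$ for all $\delta\in(\delta_0,\mu)$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm-classification}, there is $u\neq0$ with $\sum_xw(x)\psi(ux)>0$. As a polynomial in $z$, the function $K_z(u)$ vanishes at $z=1$, and this positive sum is its derivative there. So $K_z(u)<0$ for all $z<1$ sufficiently close to $1$, and Proposition~\ref{prop-gv} applies.
\end{proof}

\subsection{The Mannheim weight}

For the Mannheim weight over a large prime field, the improvement reaches far below $\mu$.

\begin{thm}\label{thm-gv-range}
Let $w=\wt_\pi$, where $\pi=a+bi$, $0<a<b$ and $p=a^2+b^2\geqslant13$ is prime. Let $m=(a+b-1)/2$.
\begin{enumerate}
\item[$(1)$] If $0<z<1$ and $z^{m-2}(2z-1)>4(1-z)$, then $\Rlin(\delta(z))>\RGV(\delta(z))$.
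\item[$(2)$] There is an absolute constant $p_0$ such that, if $p\geqslant p_0$, then
\[
\Rlin(\delta)>\RGV(\delta)\qquad\text{for all}\quad\frac{9\mu}{\ln p}\leqslant\delta<\mu .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(1) Note that $m\geqslant2$. Put $c_0=2$ and $c_{\pm1}=-1$, and define
\[
\Delta(\xi)=\sum_{j,k\in\{-1,0,1\}}c_jc_k\,z^{\wt_\pi(\xi+j+ki)} .
\]
The Fourier transform of $\Delta$ is $K_z(u)|1-\psi(u)|^2|1-\psi(iu)|^2$. Suppose that $K_z\geqslant0$. Then Fourier inversion and Lemma~\ref{lem-short} give
\begin{equation}\label{eq-delta}
|\Delta(\xi)|\leqslant\Delta(0)=4(1-z)^2\qquad\text{for all }\xi .
\end{equation}
Applying Lemma~\ref{lem-short} to $x+yi$ or to $x+yi-\pi$, we also have
\begin{equation}\label{eq-rectangle}
\wt_\pi(x+yi)=\min\{x+y,\,a+b-x-y\}\qquad(0\leqslant x\leqslant a,\ 0\leqslant y\leqslant b).
\end{equation}

First let $a\geqslant2$, and take $\xi=1+(m-1)i$. All nine points in $\Delta(\xi)$ are covered by~\eqref{eq-rectangle}. Grouping them by $j+k$ gives
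\[
\Delta(\xi)=z^{m-2}-4z^{m-1}+6z^m-4z^m+z^{m-1}=-z^{m-2}(1-z)(2z-1).
\]

Next let $a=1$, so that $b=2m$, and take $\xi=(m+1)i$. The weights of the nine points $x+yi$ are as follows.
\[
\begin{array}{c|ccc}
 & y=m & y=m+1 & y=m+2\\\hline
x=1 & m & m-1 & m-2\\
x=0 & m & m & m-1\\
x=-1 & m+1 & m+1 & m
\end{array}
\]
The first two rows follow from~\eqref{eq-rectangle}. The last row is attained by the representatives $-1+mi$, $-2-(m-1)i$ and $-2-(m-2)i$. The third of these is minimal by Lemma~\ref{lem-short}. By the same lemma, a smaller representative for one of the first two would differ from it by $\pm\pi$ or $\pm i\pi$. These shifts give only the values $m+2$, $3m-2$, $3m$ and $3m+2$ of $\|\cdot\|_1$, all of which exceed $m+1$. From the table,
\[
\Delta(\xi)=-z^{m-2}(1-z)(3z-z^2-1),\qquad\text{where }3z-z^2-1\geqslant2z-1 .
\]

In both cases the hypothesis on $z$ contradicts~\eqref{eq-delta}. So $K_z$ takes a negative value, and Proposition~\ref{prop-gv} applies.

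(2) Put $N_0=1$ and $N_j=4j$ for $j\geqslant1$. Since $\sum_jN_jz^j=(1+z)^2/(1-z)^2$, the distribution on the nonnegative integers proportional to $N_jz^j$ has mean $4z/(1-z^2)$. By~\eqref{eq-distribution}, the number of elements of weight $j$ is $N_j$ times a nonincreasing function of $j$. Reweighting a distribution by a nonincreasing function cannot increase its mean. Hence
\[
\delta(z)\leqslant\frac{4z}{1-z^2}\leqslant\frac2{1-z}.
\]
Lemma~\ref{lem-mean} gives $\mu\geqslant(b-1)/2\geqslant m/2$. So $\delta(z)\geqslant9\mu/\ln p$ implies $1-z\leqslant4\ln p/(9m)$. As $m\geqslant(\sqrt p-1)/2$, we obtain, uniformly in $\pi$ and $z$ as $p\to\infty$,
\[
z^{m-2}(2z-1)\geqslant(1-o(1))\,p^{-4/9},\qquad 4(1-z)=O(p^{-1/2}\ln p).
\]
Thus part (1) applies for all sufficiently large $p$.
\end{proof}

\section{Conclusion}

Among graph distances over fields of odd order, the direct sums of Hamming and Lee distances are the only ones for which linear and arbitrary codes have the same Plotkin threshold. For all the others, there are relative distances at which nonlinear codes are exponentially larger than any linear code, and at low rates linear codes are exponentially larger than the Gilbert--Varshamov bound guarantees. For the Mannheim distance over a prime field, we have located the threshold of arbitrary codes to within $1/2$.

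We have not determined the exact value of this threshold. Our separation of linear from nonlinear codes concerns low rates, and we do not know whether it persists at high rates. The classification in characteristic $2$, where further examples of negative type occur, is also not treated here.

\end{document}
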